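# STALLING UNDER THE BEST LEAVING RULE WHEN THE ENTERING VARIABLE IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The lexicographic rule makes the simplex method finite by breaking ties for the leaving variable, whatever improving variables are entered. With $m$ equations and $n$ variables, its guarantee is the number of bases, at most $\binom nm$. We show that, for $m\ge 2$ and $n\ge 2m$, no leaving rule improves this guarantee by more than a fixed power. There is a problem and an adversarial entering rule that produce $\binom nm^{\gamma}$ consecutive degenerate pivots however the ties are broken, where $\gamma>0$ is an absolute constant.

At an optimal vertex the situation is different. There we give a leaving rule that reaches an optimal basis within $\exp\big(\pi\sqrt{2(n-m)/3}\big)$ pivots for every entering rule. We also show that $2^{\Omega(n^{1/3})}$ pivots can be unavoidable at such a vertex.

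## Background and Summary

Dantzig, Orden and Wolfe [1] removed the danger of cycling by refining the ratio test. Their finiteness proof asks only that the entering column be improving. This division of labor is useful, because the entering column is often supplied by partial pricing or by a separate column generator. The perturbation of Charnes [2] and the later device of Wolfe [3] share this feature.

A finite method may still *stall*, that is, make a very long sequence of pivots at one vertex. Cunningham [4] showed that two methods which prevent cycling in networks admit exponential stalls, and he described pivoting rules that avoid them. The method of [1] can stall too. Take a Klee–Minty problem [5], put its right-hand side into the second components of the constant vectors, and put zero into the first. The result is $2^m-1$ degenerate pivots, with $n=2m$, at a vertex that is already optimal.

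In such examples the tie-breaking rule is fixed first and the problem is built to defeat it. This leaves room for a better rule, perhaps one that chooses its perturbation with knowledge of the problem and revises it at every step. Megiddo [6] showed that leaving a degenerate vertex is as hard as linear programming, but that does not bound the number of pivots from below. Indeed, Kukharenko and Sanità [7] leave any non-optimal vertex within $n-m-1$ degenerate pivots, and $n-m$ pivots suffice at an optimal vertex ([8], Lemma 5); see also [9]. These procedures choose *both* variables of each pivot. The question here is how much can be done with the leaving variable alone, as in [1].

In general, the best possible guarantee turns out to be $\binom nm^{\Theta(1)}$ for $n\ge 2m\ge4$; for $n=2m$ this is $2^{\Theta(n)}$. The lower bound holds for every sequence of tie-breaking decisions on a single problem. It therefore covers fixed, random and adaptive perturbations alike, with no limit on their computing time. The entering rule is built for the purpose, and it passes over columns that would end the stall. No lower bound is claimed for the usual largest-coefficient rule.

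At an optimal vertex, a deterministic leaving rule achieves $2^{O(\sqrt{n-m})}$ against every entering rule. The bound resembles those of Kalai [10] and of Matoušek, Sharir and Welzl [11], which come from a random choice of the entering variable. Our rule takes polynomial time per pivot, but it solves auxiliary linear programs. It shows what tie-breaking can achieve and is not offered as a practical method.

Section I states the results. Sections II and III prove the general lower bound, and Section IV treats the optimal vertex.

## SECTION I
## THE CHOICE OF THE LEAVING VARIABLE

Consider the problem

$$
\text{maximize }\sum_{1}^{n}c_jx_j\quad\text{subject to}\quad \sum_{1}^{n}P_jx_j=Q,\qquad x_j\ge 0, \tag{1}
$$

where the columns $P_j$ span $\mathbb R^m$. We identify column $j$ with the inequality $yP_j\ge c_j$ in a row vector $y$. A basis $B$ determines the vector $y^B$ that satisfies its $m$ inequalities with equality. A column $s$ is improving, and may enter, exactly when $y^B$ violates its inequality. Write

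$$
P_s=\sum_{j\in B}\lambda_jP_j . \tag{2}
$$

Let $B$ be feasible, and let $Z\subseteq B$ index its positive variables. If $\lambda_j>0$ for some $j\in B\setminus Z$, the pivot is degenerate, and exactly these $j$ are tied in the ratio test. Otherwise the stall ends. It also ends when no column is improving.

It is convenient to speak of an *entering player*, who chooses $s$, and a *leaving player*, who chooses among the tied $j$. Let $S(m,n)$ be the largest number of consecutive degenerate pivots that the entering player can guarantee, over all problems (1) and feasible starting bases. Let $S_{\rm opt}(m,n)$ be the same number when the starting vertex is optimal. By [1], $S(m,n)<\binom nm$.

**Theorem I:** *There is an absolute constant $\gamma>0$ such that, for all $m\ge2$ and $n\ge 2m$,*

$$
S(m,n)\ \ge\ \binom nm^{\gamma}. \tag{3}
$$

*The examples have $Q=0$, at most three non-zero entries in each $P_j$, and integer data of length polynomial in $n$.*

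**Theorem II:** *There is a deterministic leaving rule which, from any basis of an optimal vertex and for any choice of improving columns, reaches an optimal basis in fewer than*

$$
\exp\Big(\pi\sqrt{2(n-m)/3}\Big) \tag{4}
$$

*pivots. For rational data it takes polynomial time per pivot.*

**Theorem III:** *For $m\ge2$, $\;S_{\rm opt}(m,m^3)\ge 3(2^{m-1}-1)$.*

When $Q=0$, every $j$ with $\lambda_j>0$ is tied. Neither $y^B$ nor (2) involves the right-hand side. Hence any scheme that alters the right-hand side, however often, and pivots on a positive entry is a strategy of the leaving player.

Our entering strategies use memory, but this is inessential. At each basis, choose a column that guarantees the longest remaining stall. The resulting rule depends only on the basis and does at least as well.

We say that the entering player can *force* a class of bases if he can make every pivot degenerate until the class is reached. A play that goes on forever counts as a success, since it is an infinite stall.

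Finally, an example can be *padded* without affecting the play. One may add a row together with its own basic unit column, or add a zero column of cost zero.

## SECTION II
## A SYSTEM OF INEQUALITIES ON A GRAPH

As in [5], we wish to run a smaller example, reset it, and run it again. The leaving player can prevent an exact reset, because a lexicographic rule never lets a basis recur. We shall therefore concede to him one short path in a graph, largely of his own choosing, and reset everything else.

Let $G$ be a graph on the *vertices* $1,\dots,v$, and let $\Lambda$ be a positive integer. Take five copies of each vertex and call them *nodes*. There is one coordinate $y_p$ for each node $p$, so $m=5v$. Two distinct nodes are *neighbors* if their vertices are equal or adjacent. Let $d<m$ be the largest number of neighbors of a node, and put

$$
\Gamma=4^{m+1},\qquad K=\Gamma^{\Lambda v},\qquad M=K^m,\qquad H=100\,mKM^2 . \tag{5}
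$$

For any two neighbors the *gains* $1,4,\dots,4^d$ are admissible. For two copies of the same vertex $i$, the gains $\Gamma^a$ with $\Lambda(i-1)<a\le\Lambda i$ are also admissible; we say that these integers $a$ *belong to* $i$. Every gain lies between $1$ and $K$.

Set $Q=0$. The columns are the following inequalities, with all choices of signs:

$$
\begin{array}{lll}
\text{rests:} & \pm y_p\ge 1 & (p\text{ any node});\\
\text{sources:} & \pm y_p\ge H^i & (p\text{ a copy of vertex }i);\\
\text{links:} & \pm y_q\pm g\,y_p\ge -K & (p,q\text{ neighbors, }g\text{ admissible});\\
\text{comparisons:} & \pm y_q\pm y_r\pm 3g\,y_p\ge 0 & (q\ne r\text{ neighbors of }p,\ g=1,4,\dots,4^{d-1}).
\end{array} \tag{6}
$$

Their number is at most

$$
m\,\big(4+4d(d+1)+16\Lambda+4d^3\big). \tag{7}
$$

Rests and sources are called *anchors*. A *forest basis* consists of links that form a forest on the nodes, together with exactly one anchor in each tree. An isolated node counts as a tree. Root each tree at its anchor. The *path* of a node $p$ consists of that anchor and the links leading from it to $p$.

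The unit vector $e_p$ is a combination of the columns on the path of $p$; in particular, a forest basis is indeed a basis. Let $u_p=\pm e_p$, with the sign that makes the coefficient of the anchor positive. If $q$ is a child of $p$ through a link with column $\ell$ and gain $g$, then

$$
u_q=g\,u_p\pm\ell\qquad\text{or}\qquad u_q=(u_p\pm\ell)/g . \tag{8}
$$

Call the link *positive* or *negative* according to the sign in (8). A link of the form $\ell=u_q-g\,u_p$ is positive, and will be called a *forward* link.

Put $z_p=y^Bu_p$. The *weight* $w_p$ is the right-hand side of the anchor multiplied by its coefficient in $u_p$. By (8), every column on the path has a coefficient in $u_p$ of absolute value between $1/M$ and $M$. Hence $|z_p-w_p|\le mKM$. If the anchor is a source, then $w_p\ge H/M=100mKM$, and so

$$
0.99\,w_p\le z_p\le 1.01\,w_p,\qquad w_p\ge 100K . \tag{9}
$$

A node is *charged* if its anchor is a source and all links on its path are positive. In that case $u_p$ has a positive coefficient on every column of the path. A node is *resting* if one of its own two rests is in the basis; then $z_p=w_p=1$. A forest basis is *tidy* if every node is charged or resting. In a tidy basis the resting nodes are isolated.

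The entering player has three operations.

**Theorem IV** (cleaning): *From any forest basis one can force a tidy basis with the same charged nodes, having the same paths.*

**Theorem V** (grafting): *In a tidy basis let $p$ be charged, and let $q$ be a childless neighbor of $p$ in another tree. Let $g$ be admissible for $p,q$, with $gw_p\ge 2w_q$. One can force a tidy basis in which $q$ is a childless child of $p$ through a forward link of gain $g$. Further nodes of the former tree of $q$ may become resting. All other charged nodes keep their paths, and all other resting nodes remain resting.*

**Theorem VI** (comparing): *In a tidy basis let $q,r$ be distinct children of $p$ through forward links of gains at most $g$, where $g\in\{1,4,\dots,4^{d-1}\}$. One can force a tidy basis in which one of $q,r$ is joined to $p$ by a forward link of gain $4g$ and keeps its subtree, while the other and its former descendants are resting. The leaving player decides which is which. The charged forest is otherwise unchanged.*

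**Proofs:** For Theorem IV, suppose some node $p$ is neither charged nor resting. Its path contains at least one link. There are three cases.

(a) The anchor is a source. By (9) the rest $-yu_p\ge1$ is violated; enter it. Its positive coefficients are exactly on the negative links of the path. There is such a link because $p$ is not charged.

(b) The anchor is a rest, and some link of the path is negative. Then each of $u_p$ and $-u_p$ has a positive coefficient. Enter a violated one of the two rests of $p$.

(c) The anchor is a rest, and all links of the path are positive. We have $z=1$ at the root. By (8), each step along the path replaces $z$ by $gz-K$ or by $(z-K)/g$. Hence $z_p\le0$. Enter $yu_p\ge1$, which has positive coefficients.

In each case the pivot is degenerate. The column that leaves lies on the path of $p$, and on the path of no charged node. The part of the tree that it cuts off is now anchored by a rest at $p$. Thus we again have a forest basis with the same charged nodes and paths. The step can be repeated as long as the basis is not tidy, which establishes Theorem IV.

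For Theorem V, enter the link with column $u_q-gu_p$. It is violated, since

$$
z_q-gz_p\le 1.01\,w_q-0.99\,gw_p\le-0.48\,gw_p<-K .
$$

The two paths are disjoint, so its positive coefficients are exactly on the path of $q$. If the last column of that path leaves, we are done.

If an earlier column leaves, we obtain a forest basis in which $q$ is a charged child of $p$, and the former parent of $q$ is now its only child. The link between these two was positive. Solving (8) for the former parent shows that it is now negative. Hence no proper descendant of $q$ is charged, and Theorem IV puts them all to rest. This establishes Theorem V.

For Theorem VI, let the two links be $\ell_q=u_q-g_qu_p$ and $\ell_r=u_r-g_ru_p$. Recall that $u_p$ is a positive combination of the columns on the path of $p$. First enter the comparison with column

$$
\delta=u_q+u_r-3gu_p=\ell_q+\ell_r-(3g-g_q-g_r)u_p . \tag{10}
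$$

It is violated, because $y^B\delta\le-2K-gz_p<0$. Only $\ell_q$ or $\ell_r$ can leave; by symmetry suppose $\ell_r$ does. Next enter the link with column

$$
\ell'=u_q-4gu_p=\ell_q-(4g-g_q)u_p . \tag{11}
$$

Its left-hand side equals $-K-(4g-g_q)z_p$, so it is violated, and only $\ell_q$ can leave. Finally,

$$
u_r=\delta-\ell'-gu_p . \tag{12}
$$

Thus $yu_r=K-gz_p<1$ at the present basis. Enter the rest $yu_r\ge1$; only $\delta$ can leave. We now have a forest basis in which the subtree of $q$ is charged and the former subtree of $r$ is anchored by a rest. Theorem IV completes the proof.

Theorem VI allows a subtree to be *pruned*. Suppose all links below a charged node $\rho$ are forward links of gain $1$. Compare two children of $\rho$ with $g=1$, compare the survivor with a third child with $g=4$, and so on. There are at most $d$ children, so the required gains are available. When one child remains, repeat the process at that child.

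In the end the subtree is a single path from $\rho$, and its other nodes are resting. Every comparison puts at least one node to rest and multiplies weights by at most $4$. Hence all weights on the surviving path are at most $4^mw_\rho$.

## SECTION III
## FORCING A LONG STALL

We need a graph that retains a large part of small diameter after many vertices are removed. Two published facts will be used; see [12], Theorem 8.2 and Lemma 2.5. Logarithms are to base 2.

First, for every perfect square $v$, the Margulis–Gabber–Galil multigraph on $v$ vertices is 8-regular, and all its eigenvalues but the largest have absolute value at most $5\sqrt2$.

Second, let $W$ be the adjacency matrix of a $\Delta$-regular multigraph on $v$ vertices whose remaining eigenvalues have absolute value at most $\theta\Delta$. Write $W(A,A')$ for the sum of its entries in rows $A$ and columns $A'$. The expander mixing lemma states that

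$$
\Big|\,W(A,A')-\frac{\Delta|A||A'|}{v}\Big|\le\theta\Delta\sqrt{|A||A'|}. \tag{13}
$$

Fix a square $v\ge4$ and an integer $t\ge6$. Let $W$ be the $6t$-th power of the 8-regular adjacency matrix. Since $(5\sqrt2/8)^6<1/2$, inequality (13) holds with $\Delta=2^{18t}$ and $\theta=2^{-t}\le1/64$. Let $G$ join distinct vertices $i,j$ when $W_{ij}>0$. Put

$$
R=\Big\lceil \frac{\log v}{t}\Big\rceil,\qquad D=2R+1,\qquad \Lambda=2^{t+3},\qquad L=\frac{\Lambda v}{8}=2^tv . \tag{14}
$$

Call a non-empty vertex set $U$ *dense* if $W(\{i\},U)\ge\Delta/4$ for all $i\in U$. Let $U(Y)$ be the union of all dense sets disjoint from $Y$. It is dense or empty, and it can only shrink when $Y$ grows. The following is a standard consequence of expansion.

**Theorem VII:** *If $|Y|\le v/4$, then $U(Y)$ has more than $v/8$ vertices and induces a connected subgraph of $G$ of diameter at most $D$.*

**Proof:** Let $A$ be the complement of $Y$. If $A$ had no dense subset, its vertices could be deleted one at a time, each having degree less than $\Delta/4$ in the current set. This would give $W(A,A)<\Delta|A|/2$. But (13) gives $W(A,A)\ge(3/4-\theta)\Delta|A|$. So $U(Y)$ is dense.

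Now let $A\subseteq A'$ be balls of consecutive radii about one vertex in the induced subgraph. Density gives $W(A,A')\ge\Delta|A|/4$. If $|A'|\le v/8$, then (13) yields $|A'|\ge|A|/(64\theta^2)\ge2^t|A|$. Since $2^{tR}\ge v$, every ball of radius $R$ has more than $v/8$ vertices. By (13), any two such balls meet or are joined by an edge. (Q.E.D.)

We now apply Section II to this $G$ and $\Lambda$.

**Theorem VIII:** *Let $k\ge1$ and $|Y|+(k-1)(2D+1)\le v/4$, and put $U=U(Y)$. Start from a tidy basis in which all copies of vertices of $U$ are resting. The entering player can force, in no fewer than $L^k$ pivots, a tidy basis with the following properties. The previously charged nodes keep their paths. The newly charged nodes form trees of their own, and they are copies of vertices of $U$, at most three for each vertex.*

**Proof:** We use induction on $k$. Let $\sigma$ be the largest vertex of $U$. The strategy has one *round* for each exponent $a$ that belongs to a vertex of $U$, taken in increasing order. By Theorem VII there are $\Lambda|U|>L$ rounds. No round changes the charged trees outside $U$. At the start of round $a$ the basis is tidy and satisfies the following condition, which is vacuous in the first round.

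($*$) The charged copies of vertices of $U$ form trees of their own. There are at most three for each vertex, and their weights are at most $\tfrac12\Gamma^aH^\sigma$.

Call these charged nodes *old*, and let $a$ belong to the vertex $i$. The round has five steps.

*Step 1.* Take a resting copy $p$ of $\sigma$ and enter the source $yu_p\ge H^\sigma$. Only the rest of $p$ can leave. Follow a shortest path from $\sigma$ to $i$ within $U$, and graft a resting copy of each successive vertex to the preceding node with gain $1$. The last node is a copy of $i$ of weight $H^\sigma$. Every vertex of $U$ still has a resting copy.

*Step 2.* Graft a resting copy $\rho$ of $i$ to that last node with gain $\Gamma^a$. Then follow a shortest-path tree of $U$ rooted at $i$, and graft one resting copy of every other vertex of $U$ with gain $1$. The subtree of $\rho$ now contains one copy of each vertex of $U$. It has depth at most $D$, and all its weights equal $\Gamma^aH^\sigma$.

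In these two steps the weight condition of Theorem V holds by (9), because resting nodes have weight $1$.

*Step 3.* While an old tree remains, take a childless node of it. Graft this node, with gain $1$, to the copy of the same vertex introduced in Step 2. Condition ($*$) permits this. Each graft shrinks the old trees. Eventually every old node is either resting or a leaf of the new tree.

*Step 4.* Prune the subtree of $\rho$.

The charged copies of vertices of $U$ now form a single path. It consists of the path of Step 1, a path from $\rho$ in the tree of Step 2, and possibly one more copy of the last vertex. Thus it contains at most three copies of any vertex. The set $X$ of vertices it uses contains $\sigma$ and has $|X|\le2D+1$. Its weights are at most

$$
4^m\Gamma^aH^\sigma=\tfrac14\Gamma^{a+1}H^\sigma . \tag{15}
$$

*Step 5.* If $k>1$, apply the theorem with $k-1$ and $Y\cup X$. The size condition holds. Also $U(Y\cup X)\subseteq U\setminus X$, so all copies of its vertices are resting. This step takes at least $L^{k-1}$ pivots. The trees that it leaves have their sources at vertices smaller than $\sigma$. Their weights are therefore at most $MH^{\sigma-1}\le H^\sigma$.

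The trees of Step 5 use no vertex of $X$. Together with (15), this shows that ($*$) holds for the next round, and that the final basis has the stated properties. Each round takes at least $L^{k-1}$ pivots; for $k=1$ the pivot is supplied by Step 1. The total is at least $L^k$. (Q.E.D.)

**Proof of Theorem I:** Start from the basis $\{y_p\ge1\}$. Apply Theorem VIII with $Y$ empty and $k=\lfloor v/(8D+4)\rfloor+1$. By (14),

$$
8D+4=16R+12\le \frac{28\,(t+\log v)}{t},\qquad \log L=t+\log v .
$$

Every play therefore begins with at least

$$
L^k\ge2^{vt/28} \tag{16}
$$

degenerate pivots. The example has $5v$ rows. Since $d\le6\Delta$ and $\Lambda\le\Delta$, the count (7) is at most $2^{13}v\Delta^3\le2^{60t}v$. By (5), the data have length polynomial in $\Lambda v$.

It remains to fit arbitrary $m$ and $n\ge2m$; we make no effort to obtain a good constant. Suppose first that $m\ge2^{363}$. Let $v$ be the largest square not exceeding $2^{-361}m$, so that $v\ge4$ and $v\ge2^{-363}m$. Let

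$$
t=\max\Big(6,\ \Big\lfloor \tfrac1{60}\log\frac nm\Big\rfloor\Big).
$$

Then $2^{60t}\le2^{360}n/m$, so the example has at most $n/2$ columns and $\Lambda v\le n$. It can be padded to exactly $m$ rows and $n$ columns. Moreover

$$
\log\binom nm\le m\log\frac{en}{m}\le m(60t+62)\le71\,mt .
$$

Comparison with (16) gives (3) with an absolute constant.

If $m<2^{363}$, take the one-row example $y\ge0,\ y\ge1,\ \dots,\ y\ge n-m$, padded to $m$ rows. Start from the first inequality and enter the others in order. This gives $n-m\ge\sqrt n\ge\binom nm^{1/(2m)}$ degenerate pivots, which completes the proof.

The origin is not optimal in the examples (6), since the two rests of a node form an improving ray. If a bounded problem is wanted, one may adjoin the equation $\sum x_j+x_{n+1}=1$, with $x_{n+1}$ basic and of cost zero. This changes none of the degenerate pivots.

## SECTION IV
## BREAKING TIES AT AN OPTIMAL VERTEX

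At an optimal vertex, a given optimal basis can guide the ratio test so that none of its members ever leaves. This observation appears in [7], Lemma 4; see also [8], Lemma 5, and [13]. It is not enough here, because the entering player need not offer the missing members. We therefore keep a second target for the case that he withholds them, a third for the case that he also withholds those of the second, and so on.

For sets of columns $F\subseteq E$ put

$$
\Omega(E,F)=\{\,y:\ yP_j\ge c_j\ \ (j\in E),\quad yP_j=c_j\ \ (j\in F)\,\}. \tag{17}
$$

A *target* for $(E,F)$ is a basis $T$ with $F\subseteq T\subseteq E$ and $y^T\in\Omega(E,F)$.

A target exists whenever $\Omega(E,F)$ is non-empty and $F\subseteq B\subseteq E$ for some basis $B$. Indeed, $\Omega(E,F)$ then has a vertex. The columns of $E$ that are tight there span $\mathbb R^m$ and contain the independent set $F$, which can be extended to a basis among them. For rational data a target can thus be found in polynomial time.

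Let $B$ be a basis of the given optimal vertex, whose support is $Z$. Put $E_0=\{1,\dots,n\}$ and $F_0=Z$. A *chain* for $B$ is a sequence $T_1,\dots,T_r$ $(r\ge0)$ of bases different from $B$, in which $T_i$ is a target for $(E_{i-1},F_{i-1})$, where

$$
N_i=T_i\setminus B,\qquad F_i=T_i\cap B,\qquad E_i=E_{i-1}\setminus N_i . \tag{18}
$$

The chain is *complete* if $B$ itself is a target for $(E_r,F_r)$.

By construction $Z\subseteq F_1\subseteq\dots\subseteq F_r\subseteq B\subseteq E_r$. The $N_i$ are disjoint non-empty sets of non-basic columns, and $|N_i|=m-|F_i|$. Hence

$$
|N_1|\ge|N_2|\ge\dots\ge|N_r|\ge1,\qquad \sum_i|N_i|\le n-m . \tag{19}
$$

Call the sequence $(|N_1|,\dots,|N_r|,0,0,\dots)$ the *signature* of the chain.

Every chain can be completed. The set $\Omega(E_r,F_r)$ contains $y^{T_r}$ if $r\ge1$. If $r=0$ it is non-empty by complementary slackness; this is where optimality is used. So an incomplete chain can be extended by a further target, and by (19) this can happen at most $n-m$ times.

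**Proof of Theorem II:** The rule maintains a complete chain. Let $s$ be the entering column. Since $y^B$ satisfies all inequalities in $E_r$, we have $s\in N_i$ for exactly one $i$. Put $y^*=y^{T_i}$. Since $s\in T_i$, equation (2) gives

$$
\sum_{j\in B}\lambda_j\,(y^*P_j-c_j)=y^*P_s-y^BP_s=c_s-y^BP_s>0 . \tag{20}
$$

Every factor $y^*P_j-c_j$ is non-negative, because $B\subseteq E_{i-1}$. Hence some $j\in B$ has both $\lambda_j>0$ and $y^*P_j>c_j$. This $j$ is outside $T_i$, and so outside $F_i\supseteq Z$. It is therefore tied in the ratio test. The rule drops the least such $j$; call the new basis $B'$.

For $h<i$, the column $s$ is not in $T_h$, since it lies in neither $B$ nor $N_h$. The column $j$ is not in $T_h$ either, since it lies in $B\setminus F_h$. Thus $N_h,F_h,E_h$ are the same for $B'$ as for $B$, while $N_i$ loses $s$ and gains nothing.

It follows that $T_1,\dots,T_i$ is a chain for $B'$, after omitting $T_i$ if it equals $B'$. Complete this chain. The first $i-1$ terms of the signature are unchanged, and the $i$-th has fallen by one. So the signature decreases lexicographically at every pivot.

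By (19), a signature is a partition of an integer not exceeding $n-m$. For any $\tau>0$, the number of such partitions is at most

$$
e^{\tau(n-m)}\prod_{k\ge1}\frac1{1-e^{-k\tau}}
=\exp\Big(\tau(n-m)+\sum_{h\ge1}\frac1{h(e^{h\tau}-1)}\Big)
\le\exp\Big(\tau(n-m)+\frac{\pi^2}{6\tau}\Big).
$$

The infimum over $\tau$ is (4). The number of pivots is less than the number of signatures. By (20) every improving column gives a degenerate pivot, so the process can stop only at an optimal basis. Each pivot requires at most $n-m$ new targets, which gives the time bound. (Q.E.D.)

**Proof of Theorem III:** Take $Q=0$ and the inequalities

$$
y_i\ge4^h\quad(0\le h\le m-1),\qquad y_i+y_j\ge3\cdot4^h\quad(i<j,\ \ 0\le h\le m-2). \tag{21}
$$

There are at most $m^3$ of them. They have a common solution, so the origin is optimal.

Consider bases consisting of one inequality $y_i\ge4^{h_i}$ for each $i$, and start with all $h_i=0$. Suppose $h_i=h_j=h\le m-2$ for two distinct indices. The entering player makes three pivots.

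(a) He enters $y_i+y_j\ge3\cdot4^h$. The inequality of $i$ or of $j$ leaves; by symmetry suppose it is that of $j$.

(b) He enters $y_i\ge4^{h+1}$. Only $y_i\ge4^h$ can leave, and now $y_j=-4^h$.

(c) He enters $y_j\ge1$. Since $e_j=(e_i+e_j)-e_i$, only the inequality entered in (a) can leave.

The pair of levels $(h,h)$ has become $(h+1,0)$, so $\sum_i2^{h_i}$ has grown by exactly $1$. As long as all $m$ levels are at most $m-2$, two of them are equal and the operation can be repeated. When some level reaches $m-1$, the sum has grown from $m$ to at least $2^{m-1}+m-1$. There have therefore been at least $2^{m-1}-1$ operations of three pivots each. (Q.E.D.)

Thus the largest value of $S(m,n)$ over $m$ is $2^{\Theta(n)}$, while the largest value of $S_{\rm opt}(m,n)$ lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n^{1/2})}$. We have not determined the exponent in the second case.
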